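# A Piecewise Line-Search for Quasi-Newton SQP: Complexity and Superlinear Convergence without Assumptions on the Generated Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Armand and Gilbert proved that, outside some degenerate cases, their quasi-Newton SQP algorithm drives a subsequence of the optimality residuals to zero, provided the generated matrices and their inverses stay bounded. We change their piecewise line-search, replace the BFGS formula by a regularized rank-one formula, and remove this hypothesis.

Consider a problem with $n$ variables and $m$ equality constraints on an open convex set, with bounded Lipschitz first derivatives and a Jacobian of uniformly full rank. Unless the objective is unbounded below along the run or the run approaches the boundary, the whole sequence of residuals tends to zero. If the second derivatives are also Lipschitz, a residual at most $\varepsilon$ is reached after
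$$O\big(\min\{(n-m)^{1/3}\varepsilon^{-3/2},\ \varepsilon^{-7/4}\}\big)$$
evaluations of the functions and their first derivatives. If moreover a cluster point satisfies the second order sufficient condition, the iterates converge to it q-superlinearly and $(n+4)$-step quadratically. The algorithm needs no problem constants.

**Key words:** equality constrained optimization, evaluation complexity, piecewise line-search, quasi-Newton algorithm, sequential quadratic programming, superlinear convergence.

## 1 Introduction

We study the problem
$$\min\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\Omega, \tag{1.1}$$
where $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R$, $c:\Omega\to\mathbb R^m$, and $1\le m<n$. The functions need not be convex, and only their values and first derivatives can be computed. We write $A(x)$ for the Jacobian of $c$, $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ for the Lagrangian, and $p=n-m$.

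A stationary point $x_*$ with multiplier $\lambda_*$ satisfies the second order sufficient condition if $L_*=\nabla^2_{xx}\ell(x_*,\lambda_*)$ is such that
$$w^\top L_*w>0\quad\text{for all } w\ne0 \text{ with } A(x_*)w=0. \tag{1.2}$$

At a point $x$, sequential quadratic programming (SQP) computes a step from the subproblem
$$\min\ \nabla f(x)^\top d+\tfrac12d^\top Md\quad\text{s.t.}\quad c(x)+A(x)d=0. \tag{1.3}$$
A quasi-Newton method builds $M$ from gradient differences. One wants $M$ positive definite, although the Hessian of the Lagrangian may be indefinite even at a solution.

Powell [20] achieves this by damping the BFGS update. Byrd, Tapia, and Zhang [3] approximate the Hessian of an augmented Lagrangian, and obtain an r-superlinear rate for runs that converge to a regular solution. Armand and Gilbert [2] use the augmentation in the transversal directions, and a piecewise line-search (PLS) in the directions tangent to the constraints.

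The global result of [2], Theorem 5.3, assumes that the matrices $M_k$ and $M_k^{-1}$ are bounded. It states that the optimality residual has lower limit zero, unless the penalty parameter is unbounded, the merit function tends to $-\infty$, or the iterates approach the boundary of $\Omega$. It gives no bound on the work, and superlinear convergence is left open.

The hypothesis on the matrices cannot simply be deleted. With one extra variable constrained to be zero, the algorithm of [2] reduces to unconstrained BFGS, which can fail on a nonconvex polynomial [6]. The algorithm therefore has to be changed.

Several later results are related to ours.

- Liu and Li [13] prove global convergence of a reduced Hessian method with cautious BFGS updates.
- Curtis, O'Neill, and Robinson [5] prove an $O(\varepsilon^{-2})$ bound for SQP, with matrices assumed bounded and uniformly positive definite on the tangent spaces. The order $\varepsilon^{-3/2}$ is attainable with second derivatives [7].
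- Jin and Yu [11] give explicit global superlinear rates for BFGS on convex problems with linear constraints.
- Without constraints and with a Lipschitz Hessian, $O(\varepsilon^{-7/4})$ gradients suffice [12], and this is the best dimension-free order [25]. The quasi-Newton methods of [9, 14] need $O(n^{1/4}\varepsilon^{-13/8})$ gradients. Adil, Bullins, Sidford, and Zhang [1] reach $n^{1/3}\varepsilon^{-3/2}+n$ up to logarithms, using finite difference Hessians. Mokhtari and Patitucci [16] obtain these exponents without logarithms.

We keep the division of labor of [2]: a piecewise search deals with negative tangential curvature, and an augmentation term deals with the other directions. The search and the update formula are different. The standing assumptions are bounded Lipschitz first derivatives and a Jacobian of uniformly full rank on a convex set $\Omega$. For runs along which $f$ is bounded below and the boundary is not approached, we prove the following, with no hypothesis on the generated matrices.

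1. The whole sequence of residuals tends to zero (Theorem 5.2).
2. With Lipschitz second derivatives, a residual at most $\varepsilon$ costs $O(\min\{p^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$ evaluations, including those of the search. Only $O(\varepsilon^{-3/2})$ Jacobians are factorized (Theorem 5.2).
3. If in addition (1.2) holds at a cluster point, the search is eventually unused. Convergence is then q-superlinear and $(n+4)$-step quadratic (Theorem 5.3).

We know of no published bound of order better than $\varepsilon^{-2}$ for a quasi-Newton SQP method with nonlinear constraints. Statement 2 attains the best unconstrained orders quoted above, with $n-m$ in place of $n$ and from an infeasible start.

Many ingredients come from earlier work. Minimizing the Lagrangian on linearized constraints goes back to Robinson [21]. Momentum with restarts and averaging is taken from [12, 15], and its combination with negative curvature steps from [4, 10]. Our relative error test and momentum correction are of the hybrid proximal extragradient type [17, 22]. Keeping a quasi-Newton matrix above the Hessian is an idea of [19, 24], and the trace of such a rank-one updated matrix is used as a potential in [23]. The balance that produces the exponent $1/3$ is that of [1].

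Section 2 fixes the notation. Section 3 describes the update and the search. Section 4 proves descent and finite termination. Section 5 gives the overall algorithm and the convergence theorems, and Section 6 comments on implementation.

## 2 Background material and notation

Norms are Euclidean or operator norms. We set
$$A^-=A^\top(AA^\top)^{-1},\qquad P=I-A^-A,\qquad \lambda=-A^{-\top}\nabla f,\qquad g=P\nabla f,$$
all of which are functions of $x$. Thus $P(x)$ projects onto the null space $\mathcal N(x)$ of $A(x)$, and $g(x)=\nabla_x\ell(x,\lambda(x))$. The *residual* is
$$E(x)=\|g(x)\|+\|c(x)\|.$$
An *evaluation* is the computation of $f,c,\nabla f,A$ at one point. The truncation of $v$ to length $a$ is $[v]_a=\min\{1,a/\|v\|\}\,v$, with $[0]_a=0$.

**Assumption A($\nu$)**, where $\nu\in[0,1]$. *The set $\Omega$ is open and convex, and $A$ has full rank on it. A constant $\Gamma\ge1$ bounds $\|\nabla f\|$, $\|A\|$, $\|A^-\|$ and the Lipschitz constants of $\nabla f$ and $A$ on $\Omega$. If $\nu>0$, then $f$ and $c$ are twice differentiable and*
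$$\|\nabla^2_{xx}\ell(x,\mu)-\nabla^2_{xx}\ell(x',\mu)\|\le\Gamma(1+\|\mu\|)\|x-x'\|^\nu\quad\text{for all }x,x'\in\Omega,\ \mu\in\mathbb R^m.$$

Apart from the bound on $\nabla f$, the conditions in A(0) are among those used in Theorems 4.4 and 5.3 of [2]. The algorithm uses neither $\Gamma$ nor $\nu$.

Until Section 5, $C$ denotes constants that depend only on $\Gamma$. Since $\|(AA^\top)^{-1}\|\le\Gamma^2$, the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ shows that $A^-$, $P$, and $\lambda$ are bounded and Lipschitz with such constants. Define
$$S(x)=\nabla^2_{xx}\ell(x,\lambda(x))\ \text{ if }\nu>0,\qquad S(x)=0\ \text{ if }\nu=0.$$

**Lemma 2.1.** *Under A($\nu$), there is a constant $C_1$, depending only on $\Gamma$, with the following property. Let $b\in\Omega$, $R\in(0,1]$, $\mu=\lambda(b)$, and $\omega=C_1R^\nu$. If $x$ and $x+s$ lie in $\Omega$ within distance $10R$ of $b$, then*
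$$\|S(x)\|\le C_1,\qquad\|S(x)-S(b)\|\le\omega, \tag{2.1}$$
$$\|\nabla_x\ell(x+s,\mu)-\nabla_x\ell(x,\mu)-S(b)s\|\le\omega\|s\|, \tag{2.2}$$
$$\big|\ell(x+s,\mu)-\ell(x,\mu)-\nabla_x\ell(x,\mu)^\top s-\tfrac12s^\top S(b)s\big|\le\tfrac\omega2\|s\|^2. \tag{2.3}$$

*Proof.* We have $\|\lambda(\cdot)\|\le\Gamma^2$, and $\nabla_x\ell(\cdot,\mu)$ is Lipschitz with constant $\Gamma(1+\|\mu\|)$. This bounds $S$ and gives (2.2) for $\nu=0$. For $\nu>0$, (2.2) follows by integrating the Hessian along the segment, and
$$\|S(x)-S(b)\|\le C\|x-b\|^\nu+\Gamma\|\lambda(x)-\lambda(b)\|\le CR^\nu.$$
Integrating (2.2) gives (2.3). $\square$

## 3 The approach

The algorithm holds a point $b\in\Omega$, called the current *node*, a target $\varepsilon\in(0,\frac12]$, and a number $\kappa\ge1$. From these it computes
$$T=\big\lceil\min\{p^{1/3},3\varepsilon^{-1/4}\}\big\rceil,\quad R=\frac{\sqrt\varepsilon}{\kappa},\quad\Delta=\frac RT,\quad\tau=\frac{T^2\varepsilon}{R}=T^2\kappa\sqrt\varepsilon. \tag{3.1}$$
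Note that $\tau\Delta^2=\varepsilon R$.

Some operations below may *fail*. A request for an evaluation outside $\Omega$ also counts as a failure. A failure interrupts the search, and the overall algorithm responds by doubling $\kappa$.

### 3.1 Computation of $M$

The Hessian of the Lagrangian is represented by a symmetric matrix $W$, which by construction always satisfies
$$-\kappa I\preceq W\preceq2\kappa I. \tag{3.2}$$
A quadratic subproblem is solved only when the following *curvature condition* holds:
$$w^\top Ww\ge-\tau/2\quad\text{for all unit vectors }w\in\mathcal N(b). \tag{3.3}$$
Its matrix is
$$M=W+\tau I+r\,(I-P(b)),\qquad r=\kappa+16\kappa^2/\tau, \tag{3.4}$$
where the last term is the weighted augmentation of [2, 3].

This matrix is positive definite. Indeed, for $v=v_1+v_2$ with $v_1\in\mathcal N(b)$ and $v_2\perp\mathcal N(b)$,
$$v^\top Mv\ge\tfrac\tau2\|v_1\|^2-4\kappa\|v_1\|\|v_2\|+\big(\tau+\tfrac{16\kappa^2}{\tau}\big)\|v_2\|^2\ge\tfrac\tau4\|v\|^2.$$

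### 3.2 Computation of $W$

We try to maintain $W\succeq S(b)$. A vector that violates (3.3) is then a direction of negative curvature of the Lagrangian, which the search can follow. Three operations act on $W$.

**RELAX($\zeta$).** Replace $W$ by $W+\min\{1,\zeta/\kappa\}(2\kappa I-W)$.

**MOVE($x$).** Set $b=x$ and apply RELAX($\varepsilon/R$).

**UPDATE($x,\delta$)**, for $\delta\ne0$. Compute
$$\gamma=\nabla_x\ell(x+\delta,\lambda(b))-\nabla_x\ell(x,\lambda(b)),\qquad e=W\delta-\gamma,\qquad D=e^\top\delta+\tau\|\delta\|^2. \tag{3.5}$$
Fail unless $\|\gamma\|\le\kappa\|\delta\|$, $D>0$, and $W-ee^\top/D\succeq-\kappa I$. If these hold, replace $W$ by $W-ee^\top/D$ and apply RELAX($\tau/(100T^3)$).

With $\tau=0$, the correction $-ee^\top/D$ would be that of the symmetric rank-one formula. All three operations preserve (3.2).

**Lemma 3.1.** *Let $W$ satisfy (3.2) and let $S$ be symmetric.*

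*(a) RELAX($\zeta$) adds to $W$ a matrix between $0$ and $3\zeta I$. If $S\preceq\kappa I$ and $W\succeq S-\zeta I$ before the operation, then $W\succeq S$ after it.*

*(b) If $W\succeq S$ and $\|\gamma-S\delta\|\le\omega\|\delta\|$ with $\omega\le\tau/2$, then $D>0$ and $W-ee^\top/D\succeq S-(2\omega^2/\tau)I$.*

*(c) Suppose $D>0$. Let $\Pi$ be an orthogonal projector with $\Pi\delta=\delta$, and let $t=\|\Pi e\|/\|\delta\|$. Then $\operatorname{tr}(\Pi ee^\top)/D\ge t^2/(t+\tau)$.*

*Proof.* (a) The first claim follows from (3.2). The second is clear if $\zeta\ge\kappa$. Otherwise, with $\theta=\zeta/\kappa$,
$$(1-\theta)W+2\theta\kappa I\succeq(1-\theta)(S-\zeta I)+\theta S+\zeta I\succeq S.$$

(b) Let $X=W-S\succeq0$, $\xi=\gamma-S\delta$, and $\beta=\tau\|\delta\|^2-\xi^\top\delta\ge\frac\tau2\|\delta\|^2$. Then $e=X\delta-\xi$ and $D=\delta^\top X\delta+\beta>0$. For any $v$, the Cauchy–Schwarz inequality gives
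$$(v^\top e)^2\le\Big(v^\top Xv+\frac{(v^\top\xi)^2}{\beta}\Big)D.$$
Hence $X-ee^\top/D\succeq-\xi\xi^\top/\beta\succeq-(2\omega^2/\tau)I$.

(c) Since $e^\top\delta=(\Pi e)^\top\delta$, we have $D\le(t+\tau)\|\delta\|^2$. $\square$

### 3.3 Guiding path

At the node $b$, define
$$h(u)=\ell(b+u,\lambda(b)),\quad u\in\mathcal N(b),\qquad\text{so that}\qquad\nabla h(u)=P(b)\nabla_x\ell(b+u,\lambda(b)).$$
The guiding path of [2] solves a first order differential equation. Ours solves $\tau u''=-\nabla h(u)$ with $u(0)=u'(0)=0$.

Along this path, $h(u)+\frac\tau2\|u'\|^2$ is constant, and $-\tau u'$ is the integral of the gradient. So either $h$ decreases, or the velocity and the mean gradient stay small. The search follows a piecewise linear version of this path, for which the alternative is proved in Proposition 4.2.

### 3.4 The PLS algorithm

**LONGITUDINAL SEARCH.** Set $u_0=\pi_0=0$. For $i=0,\dots,T-1$, set $z=u_i+\pi_i$ and do the following.

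1. If a unit vector $w\in\mathcal N(b)$ violates (3.3), return whichever of $\pm8Rw$ gives the smaller value of $h$.
2. Let $d$ minimize $\nabla h(z)^\top d+\frac12d^\top Md$ on $\mathcal N(b)$. Set $\delta=[d]_{5\Delta}$ and compute $e$ by (3.5) with $x=b+z$.
3. If $\|P(b)e\|>\frac\tau2\|\delta\|$, apply UPDATE($b+z,\delta$) and go back to 1. This is a *null step*.
4. Set $v=\pi_i+d$ and $u_{i+1}=u_i+[v]_{4\Delta}$. Test the point $u_{i+1}$ and, if $v\ne0$, the points $\pm8Rv/\|v\|$. Return any tested point $u$ that satisfies
$$h(u)\le h(0)-\varepsilon R/16. \tag{3.6}$$
5. Set $\pi_{i+1}=\pi_i-\nabla h(u_{i+1})/\tau$.

If the loop is completed, return $\bar u=\frac1T\sum_{i=1}^Tu_i$.

Every returned vector has norm at most $8R$. The complete search alternates longitudinal searches with transversal steps.

**PLS ALGORITHM.**

1. While $\|c(b)\|>R^{7/2}$, do the following. Let $s=-A^-(b)c(b)$ and $\alpha=\min\{1,R/\|s\|\}$. If $\|c(b+\alpha s)\|\le(1-\frac\alpha2)\|c(b)\|$, apply MOVE($b+\alpha s$). Otherwise fail.
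2. Obtain $u$ from the longitudinal search and set $x=b+u$.
3. If $E(x)\le\varepsilon$, apply MOVE($x$) and terminate.
4. Set $x'=x+[-A^-(x)c(x)]_R$. If
$$\|c(x')\|\le R^{7/2}\quad\text{and}\quad f(x')\le f(b)-\varepsilon R/32, \tag{3.7}$$
apply MOVE($x'$) and go to 2. This is a *descent move*. Otherwise fail.

No move is longer than $9R$.

## 4 The piecewise line-search

Assumption A($\nu$) is in force throughout this section.

### 4.1 Descent

Fix $\varrho>0$. We say that $\kappa$ is *large* for $\varepsilon$ if
$$\kappa\ge C_2\,\varepsilon^{-(1-\nu)/(2+2\nu)}, \tag{4.1}$$
where $C_2\ge1$ is a sufficiently big constant depending only on $\Gamma$ and $\varrho$. Inequality (4.1) gives $R\le1/C_2$ and $R^2\le R^{1+\nu}\le\varepsilon/C_2$. With $\omega=C_1R^\nu$, we may therefore assume
$$\kappa\ge2C_1,\qquad10R<\varrho,\qquad\omega\le\frac{\varepsilon}{400R}=\frac{\tau}{400T^2}. \tag{4.2}$$

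**Lemma 4.1.** *Suppose that $\kappa$ is large, $\operatorname{dist}(b,\Omega^c)\ge\varrho$, and $W\succeq S(b)$. If $x$ and $x+\delta$ are within $10R$ of $b$, then UPDATE($x,\delta$) does not fail and preserves $W\succeq S(b)$. After a MOVE of length at most $10R$, this inequality holds at the new node.*

*Proof.* By (2.1) and (2.2), $\|\gamma\|\le2C_1\|\delta\|\le\kappa\|\delta\|$. By Lemma 3.1(b), $D>0$ and
$$W-ee^\top/D\succeq S(b)-(2\omega^2/\tau)I\succeq-(C_1+\omega)I\succeq-\kappa I.$$
Since $2\omega^2/\tau\le\tau/(100T^3)$, Lemma 3.1(a) shows that the relaxation restores $W\succeq S(b)$. For a MOVE, use (2.1), $\omega\le\varepsilon/R$, and Lemma 3.1(a). $\square$

**Proposition 4.2.** *Suppose that $\kappa$ is large, $\operatorname{dist}(b,\Omega^c)\ge\varrho$, and $W\succeq S(b)$. Then the longitudinal search does not fail and preserves $W\succeq S(b)$. Any vector $u$ that it returns satisfies (3.6) or $\|\nabla h(u)\|\le0.51\,\varepsilon$.*

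*Proof.* Write $S=S(b)$ and $P=P(b)$. We show by induction that, whenever $\pi_i$ is computed,
$$\|\pi_i\|\le\frac\Delta2,\qquad h(u_i)+\frac\tau2\|\pi_i\|^2\le h(0)+\frac{i\,\varepsilon R}{16T}. \tag{4.3}$$
This is clear for $i=0$. Assume it for some $i<T$. Since $\|u_i\|\le4R$, all points used at index $i$ lie within $10R$ of $b$. By Lemma 4.1, the null steps do not fail and preserve $W\succeq S$.

For a unit vector $w\in\mathcal N(b)$, (2.3) gives
$$\min_\pm h(\pm8Rw)\le h(0)+32R^2(w^\top Sw+\omega). \tag{4.4}$$
If the search returns in Step 1, then $w^\top Sw\le w^\top Ww<-\tau/2$, and (4.4) implies (3.6). A return in Step 4 satisfies (3.6) by definition.

Suppose that neither return occurs. Then (4.4) yields
$$v^\top Sv\ge-\chi\|v\|^2,\qquad\chi=\frac{\varepsilon}{512R}+\omega. \tag{4.5}$$
The definition of $d$, the test in Step 3, and (2.2) give
$$\nabla h(z)=-PWd-\tau d,\qquad\|P(W-S)d\|\le(\tfrac\tau2+\omega)\|d\|. \tag{4.6}$$

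*The vector $v$ is not truncated.* Suppose that $\|v\|>4\Delta$. Then $\|\pi_i\|\le\frac18\|v\|$, so $d^\top v\ge\frac78\|v\|^2$ and $\|d\|\le\frac98\|v\|$. Using (2.2) between $u_i$ and $z$, and then (4.6), we get
$$\begin{aligned}\nabla h(u_i)^\top v&\le-v^\top Sv-\tau d^\top v+\tfrac\tau2\|d\|\|v\|+\omega(\|d\|+\|\pi_i\|)\|v\|\\&\le-v^\top Sv-\big(\tfrac5{16}\tau-\tfrac54\omega\big)\|v\|^2.\end{aligned}$$
Let $\alpha=4\Delta/\|v\|<1$, so that $u_{i+1}=u_i+\alpha v$. By (2.3), (4.5), and (4.2),
$$h(u_{i+1})-h(u_i)\le-\alpha\big(\tfrac5{16}\tau-\chi-2\omega\big)\|v\|^2\le-\tfrac\tau4\|\alpha v\|^2=-4\varepsilon R.$$
With (4.3), this shows that $u_{i+1}$ satisfies (3.6), a contradiction.

*The induction step.* We now have $\|v\|\le4\Delta$ and $\|d\|\le5\Delta$. Hence $\delta=d$ and $u_{i+1}=z+d$. Put $q=\nabla h(u_{i+1})$. Then $q+\tau d=-Pe$, so $\|q+\tau d\|\le\frac\tau2\|d\|$. Consequently,
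$$q^\top v+\frac\tau2\big(\|\pi_{i+1}\|^2-\|\pi_i\|^2\big)=q^\top d+\frac{\|q\|^2}{2\tau}=\frac{\|q+\tau d\|^2-\tau^2\|d\|^2}{2\tau}\le0.$$
Next, expand $h$ about $u_{i+1}$ by (2.3). Since $\chi+\omega\le\varepsilon/(128R)$,
$$h(u_{i+1})-h(u_i)\le q^\top v+\tfrac12(\chi+\omega)\|v\|^2\le q^\top v+\frac{\varepsilon R}{16T^2}.$$
These two inequalities give the second part of (4.3) at $i+1$. As $u_{i+1}$ does not satisfy (3.6), it follows that $\frac\tau2\|\pi_{i+1}\|^2\le\varepsilon R/8=\tau\Delta^2/8$. This is the first part.

*The average.* If the loop is completed, then $\sum_{i=1}^T\nabla h(u_i)=-\tau\pi_T$. Apply (2.2) between $\bar u$ and each $u_i$, and average. The linear terms cancel and $\|u_i-\bar u\|\le4R$, so
$$\|\nabla h(\bar u)\|\le\frac{\tau\Delta}{2T}+4\omega R\le\frac\varepsilon2+\frac\varepsilon{100}.\qquad\square$$

**Proposition 4.3.** *Suppose that $\kappa$ is large, that $W\succeq S(b)$ when the PLS algorithm is called, and that its nodes are at distance at least $\varrho$ from $\Omega^c$. Then the call does not fail, and it preserves $W\succeq S(b)$.*

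*Proof.* The matrix inequality is preserved by Lemma 4.1 and Proposition 4.2. In Step 1, we have $\alpha\|s\|\le R$ and $\|s\|\le\Gamma\|c(b)\|$. Hence
$$\|c(b+\alpha s)\|\le\big(1-\alpha+\tfrac12\Gamma^2R\alpha\big)\|c(b)\|,$$
and the test is passed when $\Gamma^2R\le1$.

Let $x=b+u$ be the point of Step 2, and let $\mu=\lambda(b)$. Since $A(b)u=0$ and $\|c(b)\|\le R^{7/2}$, we have $\|c(x)\|\le CR^2$.

Suppose first that $\|\nabla h(u)\|\le0.51\varepsilon$. Since $(I-P(b))\nabla_x\ell(b,\mu)=0$, the vector $(I-P(b))\nabla_x\ell(x,\mu)$ has norm at most $CR$. Also $\|P(x)(I-P(b))\|\le CR$. From $g(x)=P(x)\nabla_x\ell(x,\mu)$ we obtain
$$E(x)\le\|\nabla h(u)\|+CR^2\le\varepsilon$$
when $C_2$ is big enough. The call then terminates in Step 3.

Suppose now that (3.6) holds and Step 4 is reached. The correction $-A^-(x)c(x)$ has norm at most $CR^2\le R$, so it is not truncated. Therefore $\|c(x')\|\le CR^4\le R^{7/2}$. Moreover,
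$$f(x')\le f(x)+\lambda(x)^\top c(x)+CR^4\le h(u)+CR^3,$$
because $\|\lambda(x)-\mu\|\le CR$. Since $h(0)\le f(b)+CR^3$,
$$f(x')\le f(b)-\varepsilon R/16+CR^3.$$
As $R^2\le\varepsilon/C_2$, condition (3.7) holds when $C_2$ is big enough. $\square$

### 4.2 Finite termination

The next result holds whether or not $\kappa$ is large, and whether or not $W\succeq S(b)$. It uses the potential
$$\Phi=\operatorname{tr}(P(b)W)\in[-p\kappa,2p\kappa].$$

**Theorem 4.4.** *Consider a call of the PLS algorithm from a node $b_0$, with any $\kappa\ge1$ and any $W$ satisfying (3.2).*

*(a) Step 1 makes at most $1+2\Gamma\|c(b_0)\|/R+\log_2^+(\|c(b_0)\|/R^{7/2})$ moves. The length of each is at most $2\Gamma$ times the decrease of $\|c\|$ that it produces.*

*(b) Each null step that does not fail decreases $\Phi$ by at least $\tau/8$.*

*(c) As long as the call has made at most $J$ moves, it has used at most $CT(J+\varepsilon^{-1/2})$ evaluations.*

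*In particular, the call terminates or fails after finitely many evaluations, unless $f$ tends to $-\infty$ along its nodes.*

*Proof.* (a) An accepted step satisfies
$$\alpha\|s\|\le\Gamma\alpha\|c(b)\|\le2\Gamma\big(\|c(b)\|-\|c(b+\alpha s)\|\big).$$
So it halves $\|c\|$ if $\alpha=1$, and it decreases $\|c\|$ by at least $R/(2\Gamma)$ if $\alpha<1$.

(b) If $T^3<p$, then $T\ge3\varepsilon^{-1/4}$ and $\tau\ge9\kappa$. In that case $\|\gamma\|\le\kappa\|\delta\|$ implies $\|e\|\le3\kappa\|\delta\|\le\frac\tau2\|\delta\|$, so every null step fails.

We may thus assume $p\le T^3$. Lemma 3.1(c), with $\Pi=P(b)$ and $t>\tau/2$, shows that the rank-one correction decreases $\Phi$ by at least $\tau/6$. The relaxation adds at most $3p\tau/(100T^3)\le0.03\,\tau$.

(c) There are at most $J+1$ longitudinal searches, and each uses at most $CT$ evaluations besides its null steps. A null step uses one evaluation, and at most one null step fails. It remains to count the other null steps, for which we may assume $p\le T^3$.

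In a move, $P(b)$ changes by a matrix of rank at most $2p$ and norm at most $CR$. Including the relaxation, $\Phi$ increases by at most
$$CpR\kappa+3p\varepsilon/R\le Cp\tau/T^2\le CT\tau.$$
By (b), the number of these null steps is at most
$$\frac8\tau\,(3p\kappa+CT\tau J)\le24\,T\varepsilon^{-1/2}+CTJ.$$

Finally, by (a) and (c), a call that never ends makes infinitely many descent moves. Each decreases $f$ by at least $\varepsilon R/32$. $\square$

## 5 Convergence results

### 5.1 Admissibility of the unit stepsize

Assume A(1), and let $x_*\in\Omega$ be a stationary point satisfying (1.2). The linear map
$$\mathcal J d=\big(P(x_*)L_*d,\ A(x_*)d\big)$$
is injective by (1.2). Since $g(x)=P(x)\nabla_x\ell(x,\lambda_*)$, we have
$$(g(x),c(x))=\mathcal J(x-x_*)+O(\|x-x_*\|^2). \tag{5.1}$$
In particular, $E(x)$ and $\|x-x_*\|$ have the same order near $x_*$. The next proposition is a quantitative form of the usual Dennis–Moré argument for SQP (see [18, Chapter 18]).

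**Proposition 5.1.** *Let $d$ solve (1.3), with $M$ given by (3.4) at $b=x$. Suppose that $\|(W-L_*)d\|\le\eta\|d\|$. If $\sigma=\eta+\tau+\|x-x_*\|$ is small enough, then*
$$\|d\|\le3\|x-x_*\|\qquad\text{and}\qquad\|x+d-x_*\|=O(\sigma\|x-x_*\|).$$

*Proof.* The optimality conditions of (1.3) give $P(x)(W+\tau I)d=-g(x)$ and $A(x)d=-c(x)$. Hence $\mathcal Jd=-(g(x),c(x))+O(\sigma\|d\|)$. By (5.1) and the injectivity of $\mathcal J$,
$$\|x+d-x_*\|=O\big(\sigma(\|d\|+\|x-x_*\|)\big).$$
For small $\sigma$, this gives the first claim and then the second. $\square$

### 5.2 Global convergence

**OVERALL ALGORITHM.**

0. Choose $x_0\in\Omega$, $\kappa=\kappa_0\ge1$, and a symmetric $W$ satisfying (3.2). Set $b=x_0$ and $k=0$.
1. Stop if $E(x_k)=0$. Otherwise take the target $\varepsilon_k=\frac12\min\{1,E(x_k)\}$ and compute the parameters (3.1).
2. If (3.3) holds, let $d_k$ solve (1.3) at $x_k$ with the matrix (3.4). Otherwise let $d_k=Rw$, where $w$ violates (3.3). Set $\delta_k=[d_k]_R$ and apply UPDATE($x_k,\delta_k$).
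3. If $E(x_k+\delta_k)\le\varepsilon_k$, apply MOVE($x_k+\delta_k$). Otherwise call the PLS algorithm.
4. Set $x_{k+1}=b$, increase $k$ by 1, and go to 1.

*Failure rule.* After any failure, double $\kappa$, set $W=\kappa I$, recompute (3.1), and call the PLS algorithm from the current node. When a call terminates without failure, go to Step 4.

By construction,
$$E(x_{k+1})\le\varepsilon_k,\qquad\varepsilon_{k+1}\le\varepsilon_k/2,\qquad\varepsilon_k\le2^{-k-1}. \tag{5.2}$$
What must be proved is that every iteration is completed, and at what cost.

**Theorem 5.2.** *Suppose that A($\nu$) holds for some $\nu\in[0,1]$. Then one of the following situations occurs.*

*(i) The function $f$ is unbounded below on the nodes, or the nodes come arbitrarily close to the boundary of $\Omega$.*

*(ii) There are $f_{\rm low}$ and $\varrho>0$ such that $f\ge f_{\rm low}$ and $\operatorname{dist}(\cdot,\Omega^c)\ge\varrho$ at all nodes. Every iteration is completed, and either the algorithm stops at a stationary point or $E(x_k)\to0$. For every $\varepsilon\in(0,\frac12]$, an iterate with $E(x_k)\le\varepsilon$ is obtained after at most*
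$$K\,\min\{p^{1/3},\varepsilon^{-1/4}\}\ \varepsilon^{-(2+\nu)/(1+\nu)} \tag{5.3}$$
*evaluations and at most $K\varepsilon^{-(2+\nu)/(1+\nu)}$ factorizations of the Jacobian. The constant $K$ depends only on $\Gamma$, $\varrho$, $\kappa_0$, $\|c(x_0)\|$, and $f(x_0)-f_{\rm low}$.*

*The same is true if $d_k$ in Step 2 is replaced by any nonzero vector, such as the SQP direction given by an arbitrary positive definite matrix $M_k$.*

*Proof.* Suppose that (i) does not occur, so that $f_{\rm low}$ and $\varrho$ exist. Below, $K$ denotes constants with the stated dependence. Consider any finite initial part of the computation in which all iterates satisfy $E(x_k)>\varepsilon$. In this part $\varepsilon_k>\varepsilon/2$. It suffices to show that it obeys the stated bounds, because $\varepsilon$ is arbitrary.

*Failures.* Just after a failure, $W=\kappa I$. Suppose that this value of $\kappa$ is still in use at iteration $k$ and is large for $\varepsilon_k$. It is then large for all earlier targets, and $W\succeq S(b)$ held at the reset. By Lemma 4.1 and Proposition 4.3, this inequality has been preserved, and no further failure occurs in iteration $k$.

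Hence every failure, except possibly the first, occurs with a $\kappa$ that is not large. Throughout iteration $k$ we therefore have
$$\kappa\le2\max\big\{\kappa_0,\ C_2\,\varepsilon_k^{-(1-\nu)/(2+2\nu)}\big\}. \tag{5.4}$$
It follows that
$$R\ge\underline R:=\varepsilon^{1/(1+\nu)}/K,\qquad T\le\overline T:=8\min\{p^{1/3},\varepsilon^{-1/4}\}.$$
By (5.2) and (5.4), the numbers of iterations, failures, and PLS calls are at most $K\log(1/\varepsilon)$.

*Moves in Step 1 of the PLS algorithm.* Every node satisfies $\|c\|\le\max\{1,\|c(x_0)\|\}$. By Theorem 4.4(a), each call makes at most $K/\underline R$ such moves.

We also need their total length. Within iteration $k$, and before its last move, only a descent move can increase $\|c(b)\|$, and it leaves $\|c(b)\|\le R$. Step 1 is entered again only after a failure, which halves $R$. Since $R\le\sqrt{\varepsilon_k}$, the decreases of $\|c\|$ in Step 1 add up to at most $\|c(x_k)\|+2\sqrt{\varepsilon_k}$. The corresponding length is at most $2\Gamma$ times this amount.

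*Descent moves.* The last move of iteration $k$ has length at most $8\sqrt{\varepsilon_k}$. With (5.2) and the previous paragraph, all moves other than descent moves have total length at most $K$. Together they increase $f$ by at most $\Gamma K$.

Each descent move decreases $f$ by at least $\varepsilon\underline R/64$. Since $f\ge f_{\rm low}$ at the nodes, there are at most $K/(\varepsilon\underline R)$ descent moves.

*Total work.* The total number $J$ of moves satisfies
$$J\le\frac{K}{\varepsilon\underline R}+\frac{K\log(1/\varepsilon)}{\underline R}\le K\varepsilon^{-(2+\nu)/(1+\nu)}.$$
Summing Theorem 4.4(c) over the calls, and adding the trial points of Step 2, gives at most
$$K\,\overline T\,\big(J+\varepsilon^{-1/2}\log(1/\varepsilon)\big)$$
evaluations. This is bounded by (5.3).

The operators $A^-$ and $P$ are needed only at the nodes, at the points $x_k+\delta_k$, and at one point per longitudinal search. There are at most $K(J+\log(1/\varepsilon))$ such points.

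The only property of $\delta_k$ that we used is $0<\|\delta_k\|\le R$, which proves the last assertion. $\square$

For $\nu=1$, the bound (5.3) is $K\min\{(n-m)^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\}$. The case $\nu=0$ gives convergence under the smoothness assumed in [2].

### 5.3 Speed of convergence

Here $d_k$ is the vector specified in Step 2. Multistep quadratic convergence is known for Broyden's method for equations [8]. Part (c) below is an analogue for the present algorithm.

**Theorem 5.3.** *Suppose that A(1) holds, that situation (ii) of Theorem 5.2 occurs, and that $\{x_k\}$ is infinite and has a cluster point $x_*$ satisfying (1.2). Then $x_k\to x_*$, and the following hold.*

*(a) For large $k$, condition (3.3) holds at $x_k$, the PLS algorithm is not called, and $x_{k+1}=x_k+d_k$. Each such iteration uses one evaluation.*

*(b) $\sum_k\|x_{k+1}-x_*\|/\|x_k-x_*\|<\infty$. In particular, the convergence is q-superlinear.*

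*(c) $\|x_{k+n+4}-x_*\|=O(\|x_k-x_*\|^2)$.*

*Proof.* The point $x_*$ lies in $\Omega$ and is stationary. By (5.4) with $\nu=1$, there are finitely many failures, and we consider only later iterations. Then $\kappa$ is constant, and the parameters $R_k$, $\tau_k$, and $\varepsilon_k/R_k$ of iteration $k$ all have order $\sqrt{\varepsilon_k}$. In this proof, the constants may depend on $n$, $\kappa$, and $x_*$.

*Convergence.* The point $x_*$ is a local minimizer and $A(x_*)$ has full rank. Hence there is a ball $\mathcal B$ about $x_*$ on which $E(x)$ has the order of $\|x-x_*\|$ and
$$-O(\|c(x)\|)\le f(x)-f(x_*)\le O(\|x-x_*\|^2+\|c(x)\|). \tag{5.5}$$
Let $k$ be large with $x_k\in\mathcal B$, so that $\|x_k-x_*\|=O(\varepsilon_k)$.

Suppose that the PLS algorithm is called. By Theorem 4.4(a), its Step 1 makes $O(\log(1/\varepsilon_k))$ moves. It ends at a node $b$ with $\|b-x_*\|=O(\varepsilon_k)$ and $\|c(b)\|=O(\varepsilon_k^{7/4})$. A descent move to $x'$ would give $x'\in\mathcal B$ and, by (3.7) and (5.5),
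$$\frac{\varepsilon_k^{3/2}}{32\kappa}\le f(b)-f(x')\le O(\varepsilon_k^{7/4}).$$
This is impossible for large $k$. As the call does not fail, it terminates after one longitudinal search.

Whether or not the PLS algorithm is called, we obtain $\|x_{k+1}-x_*\|=O(\sqrt{\varepsilon_k})$, so $x_{k+1}\in\mathcal B$. By induction, $x_k\to x_*$, and iteration $k$ makes $O(\log(1/\varepsilon_k))$ moves.

*Summability of the secant errors.* Let $n_k$ be the number of null steps in iteration $k$. The other operations of this iteration increase $\Phi$ by at most $O(\sqrt{\varepsilon_k}\log(1/\varepsilon_k))$, which is summable by (5.2). Since $\Phi$ is bounded, Theorem 4.4(b) gives $\sum_kn_k\tau_k<\infty$.

The arguments $\zeta$ of all the relaxations therefore have a finite sum. Only relaxations increase $\operatorname{tr}W$, each by at most $3n\zeta$, and $\operatorname{tr}W$ is bounded. So the traces of all the rank-one corrections have a finite sum.

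Let $W_k$ be the matrix at the start of iteration $k$. Let $\gamma_k,e_k,D_k$ be the quantities (3.5) in Step 2, and put $t_k=\|e_k\|/\|\delta_k\|$. Lemma 3.1(c) with $\Pi=I$ gives $\sum_kt_k^2/(t_k+\tau_k)<\infty$. Since $t\le t^2/(t+\tau)+\tau$, we conclude that
$$\sum_kt_k<\infty. \tag{5.6}$$

*Proof of (a) and (b).* Since $\|\delta_k\|\le R_k$,
$$\gamma_k=L_*\delta_k+O(\sqrt{\varepsilon_k}\,\|\delta_k\|). \tag{5.7}$$
If (3.3) were violated at $x_k$, we would have $\delta_k=R_kw$ with a unit vector $w\in\mathcal N(x_k)$, and
$$D_k/\|\delta_k\|^2\le-w^\top L_*w+O(\sqrt{\varepsilon_k}).$$
By (1.2), this is negative for large $k$, which would cause a failure. Hence $d_k$ solves (1.3).

As $\delta_k$ is a positive multiple of $d_k$, (5.7) shows that Proposition 5.1 applies with $\eta=t_k+O(\sqrt{\varepsilon_k})$. Thus $\|d_k\|=O(\varepsilon_k)$, so $\delta_k=d_k$ for large $k$, and
$$\|x_k+d_k-x_*\|=O\big((t_k+\sqrt{\varepsilon_k})\|x_k-x_*\|\big). \tag{5.8}$$
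By (5.1) and (5.6), the test in Step 3 is passed for large $k$. This proves (a), and (b) follows from (5.2), (5.6), and (5.8).

*Proof of (c).* Fix a large $k$ and put $\zeta=\sqrt{\varepsilon_k}$. The indices below range from $k$ to $k+n+3$. Define
$$s_j=\frac{\delta_j}{\|\delta_j\|},\qquad q_j=\frac{e_j}{\sqrt{D_j}},\qquad a_j=\frac{\sqrt{D_j}}{\|\delta_j\|}.$$
The last test in UPDATE and (3.2) give $\|q_j\|^2\le3\kappa$. Hence $t_j=a_j\|q_j\|=O(a_j)$. Also $a_j^2\le t_j+\tau_j$ is bounded. By (a), (3.5), and (5.7),
$$W_{j+1}=W_j-q_jq_j^\top+O(\zeta),\qquad(W_j-L_*)s_j=a_jq_j+O(\zeta),\qquad a_jq_j^\top s_j=a_j^2-\tau_j.$$

Let $U$ be the upper triangular matrix of order $n+4$ with $U_{ii}=a_i$ and $U_{ij}=q_i^\top s_j$ for $i<j$. Its entries are bounded. For $i\le j$, the three relations give
$$s_j^\top(W_k-L_*)s_i=\sum_{k\le l<i}(q_l^\top s_i)(q_l^\top s_j)+a_iq_i^\top s_j+O(\zeta)=(U^\top U)_{ij}+O(\zeta).$$
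The left-hand sides define a symmetric matrix of rank at most $n$. So the four smallest singular values of $U$ are $O(\sqrt\zeta)$, and the same is true for $U+\zeta I$. Therefore
$$\prod_j(a_j+\zeta)=\det(U+\zeta I)=O(\zeta^2)=O(\|x_k-x_*\|).$$
Multiplying the $n+4$ estimates (5.8) proves (c). $\square$

## 6 Implementation issues

During a longitudinal search, the multiplier and the null space are fixed. One QR factorization of $A(b)^\top$ serves for all its subproblems. Each gradient of $h$ needs only $\nabla f$ and one product $A^\top\lambda(b)$.

The solutions of the subproblems do not depend on $r$, because the constraints fix the component $(I-P(b))d$. A null space solver therefore need not form the augmentation term.

The bound (5.3) counts evaluations in exact arithmetic. With dense linear algebra, a subproblem and the associated eigenvalue tests cost $O(n^3)$ operations. The numerical constants were chosen to keep the proofs short, and we have not tested the method numerically.

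## 7 Conclusion

We have given a quasi-Newton SQP method whose subproblems have positive definite matrices and whose analysis requires no hypothesis on those matrices. Under the assumptions of Section 2, and outside the degenerate situation of Theorem 5.2(i), the lower limit in the theorem of [2] becomes a limit with an explicit bound on the work. With Lipschitz second derivatives this bound is $O(\min\{(n-m)^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$, and the rate is q-superlinear when a cluster point satisfies (1.2).

These results concern the modified algorithm. The global bound allows the trial steps to come from BFGS matrices, but the local rates use the rank-one update. We do not settle whether the unmodified algorithm of [2] converges superlinearly.
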